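# A Short Proof of the Error Bound for Gaussian Process Regression With Truncated Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Choi, and Oh bounded the change in a Gaussian process prediction that results from discarding distant observations. Their theorem concerns a zero-mean process with squared exponential correlation, observed at fixed inputs in white Gaussian noise. It assumes two weak-coupling conditions between the retained and discarded data, one on the inputs and one on the observed values. We prove this theorem in a few lines from the residual of the truncated prediction weights, without block matrix inversion or Schur complements. The proof gives both the probability bound and the bound for individual realizations. For the probability bound, it needs only the coupling condition on the inputs, and it yields a smaller truncation radius.**

***Index Terms*—Error bounds, Gaussian processes, truncated observations.**

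## I. Introduction

A robot that monitors an environmental field accumulates measurements for as long as it operates. Exact Gaussian process regression [1] uses all of them, so its cost eventually exceeds what the robot can afford. A natural remedy is to keep only the measurements taken near the point of interest. This paper concerns the error caused by that truncation.

In [2, Th. 3.4], Xu, Choi, and Oh gave, under two weak-coupling conditions, an explicit distance beyond which observations can be discarded at a prescribed accuracy and probability. Their proof, the only one known to us, starts from an exact formula for the difference between the full and truncated predictions. Such formulas are known in geostatistics as kriging updates. In [3], Chevalier and Ginsbourger derived them by conditioning. In [4], Wenger *et al.* treated approximate predictors as incomplete solutions of the full linear system and quantified the resulting additional variance. In [5], Arora and Geoga bounded the error of conditioning on linear combinations of the data through the error in the kriging weights. In numerical analysis, it is standard to express the error in a bilinear form through a primal and a dual residual [6], [7].

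Two features of the proof in [2] motivate another look. First, the exact formula contains the inverse of a Schur complement. The formula must be derived and this inverse must then be bounded, although neither appears in the theorem. Second, one of the coupling conditions involves the random observations and fails with positive probability.

Our contribution is a proof that works directly with the full correlation matrix, whose inverse is bounded by the signal-to-noise ratio. We write the truncation error in terms of one residual vector. The probability bound then follows by comparing the variance of the error with that of a single observation. This comparison removes the random coupling condition and reduces the radius. A second residual gives the bound for individual realizations under both conditions. The residual identity is an instance of the one in [6] and [7], and the view of truncation as an inexact linear solve is found in [4]. We claim only their use, together with the variance comparison, to shorten the proof and strengthen the theorem.

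Section II fixes the model. Section III states the theorem and relates it to [2]. Appendix A contains the entire proof. Appendix B recovers the exact formulas of [2], which that proof does not need.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\|\cdot\|_\infty$ is the maximum norm of a vector.

## II. Preliminaries

We recall the observation model and the two predictors, in the notation of [2].

### A. Gaussian Processes

Let $z$ be a zero-mean Gaussian process on $\mathbb{R}^d$ with covariance $\sigma_f^2\mathcal{K}$, where $\sigma_f,\sigma_\ell>0$ and

$$\mathcal{K}(\mathbf{x},\mathbf{x}')=\exp\left(-\frac{\|\mathbf{x}-\mathbf{x}'\|^2}{2\sigma_\ell^2}\right). \tag{1}$$

At fixed inputs $\mathbf{x}^{(1)},\ldots,\mathbf{x}^{(n)}$, we observe $y^{(i)}=z(\mathbf{x}^{(i)})+w^{(i)}$. The noise terms are independent of one another and of $z$, and have distribution $\mathcal{N}(0,\sigma_w^2)$ with $\sigma_w>0$. With the signal-to-noise ratio $\gamma=\sigma_f^2/\sigma_w^2$, the vector of observations satisfies

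$$\mathbf{y}\sim\mathcal{N}(\mathbf{0},\sigma_f^2\mathbf{C}),\qquad \mathbf{C}=\big[\mathcal{K}(\mathbf{x}^{(i)},\mathbf{x}^{(j)})\big]_{i,j=1}^n+\gamma^{-1}\mathbf{I}.$$

The first term of $\mathbf{C}$ is a correlation matrix, so it is positive semidefinite. Every eigenvalue of $\mathbf{C}$ is therefore at least $1/\gamma$, and

$$\|\mathbf{C}^{-1}\|\le\gamma. \tag{2}$$

### B. Full and Truncated Predictions

Fix a point $\mathbf{x}_*$, and let $\mathbf{k}\in\mathbb{R}^n$ have entries $\mathcal{K}(\mathbf{x}^{(i)},\mathbf{x}_*)$. We retain the first $m\ge1$ observations and discard the other $r=n-m\ge1$. Accordingly, write

$$\mathbf{C}=\begin{bmatrix}\mathbf{C}_m&\mathbf{K}_{mr}\\ \mathbf{K}_{mr}^T&\mathbf{C}_r\end{bmatrix},\qquad \mathbf{k}=\begin{bmatrix}\mathbf{k}_m\\ \mathbf{k}_r\end{bmatrix},\qquad \mathbf{y}=\begin{bmatrix}\mathbf{y}_m\\ \mathbf{y}_r\end{bmatrix}$$

and set $\mathbf{H}=\mathbf{K}_{mr}^T\mathbf{C}_m^{-1}$. The full and truncated predictions of $z(\mathbf{x}_*)$ are [1]

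$$\hat z_*=\mathbf{k}^T\mathbf{C}^{-1}\mathbf{y},\qquad \hat z_*'=\mathbf{k}_m^T\mathbf{C}_m^{-1}\mathbf{y}_m. \tag{3a}$$

Their prediction error variances are

$$\sigma^2_{\hat z_*}=\sigma_f^2(1-\mathbf{k}^T\mathbf{C}^{-1}\mathbf{k}),\qquad \sigma^2_{\hat z_*'}=\sigma_f^2(1-\mathbf{k}_m^T\mathbf{C}_m^{-1}\mathbf{k}_m). \tag{3b}$$

## III. Error Bounds for Truncated Observations

We first state the truncation theorem and its refinement. We then compare the proof with the earlier one.

### A. Truncation Theorem

*Theorem 3.1:* In the model of Section II, let $\epsilon,\delta_2,\bar y>0$ and $p_2=\Pr(\|\mathbf{y}_r\|_\infty<\bar y)$. Assume that

$$\|\mathbf{H}\mathbf{k}_m\|\le\|\mathbf{k}_r\| \tag{4}$$

and that, for every $i>m$,

$$\|\mathbf{x}^{(i)}-\mathbf{x}_*\|^2>2\sigma_\ell^2\log\frac{2\gamma r(1+\delta_2)\bar y}{\epsilon}. \tag{5}$$

Then the following statements hold.

1) $\Pr(|\hat z_*-\hat z_*'|<\epsilon)\ge p_2$.

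2) $|\hat z_*-\hat z_*'|<\epsilon$ for every $\mathbf{y}\in\mathbb{R}^n$ that satisfies $\|\mathbf{y}_r\|_\infty<\bar y$ and

$$\|\mathbf{H}\mathbf{y}_m\|\le\delta_2\|\mathbf{y}_r\|. \tag{6}$$

*Proof:* The proof is given in Appendix A. ∎

*Remark 3.2:* Theorem 3.1 contains [2, Th. 3.4], with the same constants. That result assumes (4)–(6) and $\epsilon<2\gamma r(1+\delta_2)\bar y$. Its stated conclusion is part 1), where "with probability $p_2$" is understood as a lower bound. Its proof establishes part 2).

The two parts are distinct. Since $\mathbf{H}\ne\mathbf{0}$, there is a vector with $\mathbf{y}_r=\mathbf{0}$ and $\mathbf{H}\mathbf{y}_m\ne\mathbf{0}$. On a neighborhood of this vector, $\|\mathbf{y}_r\|_\infty<\bar y$ holds but (6) fails. The realizations covered by part 2) thus have probability less than $p_2$. Part 1) attains $p_2$ and makes no use of (6).

The same proof permits a smaller radius.

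*Corollary 3.3:* Under (4), part 1) of Theorem 3.1 remains true when (5) is weakened to

$$\|\mathbf{x}^{(i)}-\mathbf{x}_*\|^2>2\sigma_\ell^2\log\left(\frac{2\gamma\bar y}{\epsilon}\sqrt{\frac{r}{1+\gamma}}\right)\quad\text{for all } i>m. \tag{7}$$

*Proof:* The proof of part 1) uses (5) only to obtain $c\bar y<\epsilon$ for the constant $c$ in (12). By (1) and (12), this inequality already follows from (7). ∎

The argument of the logarithm is thus divided by $(1+\delta_2)\sqrt{r(1+\gamma)}$.

*Example 3.4:* Take the parameters of [2, Example 3.6], namely $\sigma_f=1$, $\sigma_\ell=0.2$, $\gamma=100$, $r=1$, $\bar y=2$, and $\epsilon=0.01$. Then $p_2>0.95$. For every $\delta_2>0$, condition (5) requires a distance greater than $0.92$. For inputs that satisfy (4), Corollary 3.3 shows that a distance of $0.82$ suffices for the probability bound.

*Example 3.5:* Unlike (6), condition (4) cannot simply be deleted. Let $d=m=r=1$ and $\sigma_f=\sigma_\ell=\gamma=1$. Take $x_*=0$, $x^{(1)}=L/2$, and $x^{(2)}=L$, and put $\kappa=\exp(-L^2/2)$. For fixed $\delta_2$ and $\bar y$, condition (5) holds with $\epsilon=3(1+\delta_2)\bar y\kappa$.

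The identities (9) and (10) below do not use (4). Together with $\|\mathbf{C}\|\le3$, they show that $\hat z_*-\hat z_*'$ is a zero-mean Gaussian variable with variance at least $(\kappa-\sqrt{\kappa}/2)^2/3$. Hence $\Pr(|\hat z_*-\hat z_*'|<\epsilon)\to0$ as $L\to\infty$, while $p_2>0$ stays fixed.

### B. Comparison With the Block-Inversion Proof

Let $\mathbf{S}=\mathbf{C}_r-\mathbf{K}_{mr}^T\mathbf{C}_m^{-1}\mathbf{K}_{mr}$. Before its final norm estimates, the proof in [2] takes three steps. It inverts $\mathbf{C}$ in block form, expands the predictor to obtain an exact formula in $\mathbf{S}^{-1}$, and argues that $\mathbf{S}-\gamma^{-1}\mathbf{I}$ is positive semidefinite. The conditioning argument of [3] can replace the first two steps, but it leads to the same matrix $\mathbf{S}^{-1}$, which still has to be bounded.

Appendix A needs none of these steps. Each residual comes from one matrix–vector multiplication, and the only matrix estimate is (2). For completeness, we note that the exact formulas of [2, Th. 3.1] also follow from the residuals.

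*Proposition 3.6 ([2], [3]):* In the model of Section II, let $\mathbf{u}=\mathbf{k}_r-\mathbf{H}\mathbf{k}_m$ and $\mathbf{v}=\mathbf{y}_r-\mathbf{H}\mathbf{y}_m$. Then $\mathbf{S}$ is positive definite, and

$$\hat z_*-\hat z_*'=\mathbf{u}^T\mathbf{S}^{-1}\mathbf{v},\qquad \sigma^2_{\hat z_*}-\sigma^2_{\hat z_*'}=-\sigma_f^2\,\mathbf{u}^T\mathbf{S}^{-1}\mathbf{u}\le0.$$

*Proof:* The proof is given in Appendix B. ∎

The last inequality is stated as strict in [2]. It is strict exactly when $\mathbf{u}\ne\mathbf{0}$.

## IV. Conclusion

The truncation theorem of Xu, Choi, and Oh has been derived from a residual identity and the bound $\|\mathbf{C}^{-1}\|\le\gamma$. Under the coupling condition (4) on the inputs, the probability bound holds with the smaller radius in (7) and with no coupling condition on the observed values. The bound for individual realizations holds under the original conditions and with the original radius.

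## Appendix A: Proof of Theorem 3.1

*Proof:* Let $\kappa=\|\mathbf{k}_r\|_\infty$. By (1), condition (5) is equivalent to

$$2\gamma r(1+\delta_2)\kappa\bar y<\epsilon. \tag{8}$$

Pad the truncated weights $\mathbf{C}_m^{-1}\mathbf{k}_m$ with zeros, and form their residual in the full system:

$$\mathbf{e}:=\mathbf{k}-\mathbf{C}\begin{bmatrix}\mathbf{C}_m^{-1}\mathbf{k}_m\\ \mathbf{0}\end{bmatrix}=\begin{bmatrix}\mathbf{0}\\ \mathbf{k}_r-\mathbf{H}\mathbf{k}_m\end{bmatrix}. \tag{9}$$

The first expression for $\mathbf{e}$ and (3a) give

$$\hat z_*-\hat z_*'=\mathbf{e}^T\mathbf{C}^{-1}\mathbf{y}. \tag{10}$$

The second expression and (4) give

$$\|\mathbf{e}\|\le2\|\mathbf{k}_r\|\le2\sqrt r\,\kappa. \tag{11}$$

*Part 1):* By (10), the error is a zero-mean Gaussian variable with variance $\sigma_f^2\mathbf{e}^T\mathbf{C}^{-1}\mathbf{e}$. By (2) and (11), this variance is at most $4\sigma_f^2\gamma r\kappa^2$. The discarded observation $y^{(n)}$ is zero-mean Gaussian with variance $\sigma_f^2(1+\gamma)/\gamma$. The error therefore has the same distribution as $c\,y^{(n)}$, for a constant

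$$0\le c\le2\gamma\kappa\sqrt{r/(1+\gamma)}. \tag{12}$$

Since $c\bar y<\epsilon$ by (8), we obtain

$$\Pr(|\hat z_*-\hat z_*'|<\epsilon)=\Pr(c|y^{(n)}|<\epsilon)\ge\Pr(|y^{(n)}|<\bar y)\ge p_2.$$

*Part 2):* Define $\mathbf{f}$ by (9) with $\mathbf{y}$ in place of $\mathbf{k}$. The vectors $\mathbf{C}^{-1}\mathbf{f}$ and $\mathbf{C}^{-1}\mathbf{y}$ differ only in their first $m$ entries, where $\mathbf{e}$ vanishes. Hence (10) becomes

$$\hat z_*-\hat z_*'=\mathbf{e}^T\mathbf{C}^{-1}\mathbf{f}. \tag{13}$$

By (6), $\|\mathbf{f}\|\le(1+\delta_2)\|\mathbf{y}_r\|\le(1+\delta_2)\sqrt r\,\bar y$. Then (2), (11), and (8) give

$$|\hat z_*-\hat z_*'|\le\gamma\|\mathbf{e}\|\|\mathbf{f}\|\le2\gamma r(1+\delta_2)\kappa\bar y<\epsilon. \qquad\blacksquare$$

## Appendix B: Proof of Proposition 3.6

*Proof:* Let $\mathbf{G}$ be the lower right $r\times r$ block of $\mathbf{C}^{-1}$. It is positive definite because $\mathbf{C}^{-1}$ is. Direct multiplication gives

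$$\mathbf{C}\begin{bmatrix}-\mathbf{H}^T\\ \mathbf{I}\end{bmatrix}=\begin{bmatrix}\mathbf{0}\\ \mathbf{S}\end{bmatrix}.$$

Multiplying by $\mathbf{C}^{-1}$ and reading the last $r$ rows yields $\mathbf{I}=\mathbf{G}\mathbf{S}$. Thus $\mathbf{S}$ is positive definite, with inverse $\mathbf{G}$.

The identity (13) uses none of (4)–(6) and holds for every $\mathbf{y}\in\mathbb{R}^n$. Its right-hand side equals $\mathbf{u}^T\mathbf{G}\mathbf{v}$, which proves the first formula. Substituting $\mathbf{y}=\mathbf{k}$ in that formula and using (3b) proves the second. ∎
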